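# False local extremes of the robust taut string

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many false local extremes the robust taut string reports, and how many can be forced on it by a signal and by outliers. The $n$ errors are independent with a common continuous distribution of median zero, and the penalty $\lambda$ is an integer. For a constant signal the distribution of the number of extremes is found exactly. If $1\ll\lambda\ll\sqrt n$, its mean is asymptotic to $\frac{3+\pi^2}{36}\,n/\lambda^2$. The constant rises to $\pi^2e^{-2-2\gamma}$ for the worst nondecreasing signal chosen with knowledge of the errors, and to $1$ if the absolute values of the errors may be chosen as well. None of these constants is changed by $m\ll n/\lambda$ outliers. If $\max(\lambda,n/\lambda)\ll m\le n/2$, the mean number of extremes under the worst placement of $m$ outliers in pure noise is asymptotic to $2mn/(\lambda(n+2m))$. Explicit upper bounds for fixed signals of any modality hold for all $n$ and $\lambda$.

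## 1 Robust smoothing and false extremes

A smoother is often used to decide how many peaks a signal has. Suppose that we observe

$$y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

For a vector $g$ let $k(g)$ be its number of interior local extremes, that is, the number of sign changes among its nonzero increments. Kovac (2003) proposed to minimize

$$\sum_{i=1}^n|y_i-g_i|+\lambda\sum_{i=1}^{n-1}|g_{i+1}-g_i| \tag{2}$$

for an integer $\lambda\ge0$. His *robust taut string* is a minimizer of least modality. We write $k(y;\lambda)$ for the least value of $k(g)$ among the minimizers of (2).

Kovac gives two guarantees. An isolated patch of at most $2\lambda$ outliers cannot carry the fit to infinity. And if the partial sums of the signs of the errors stay within a tube of radius $\lambda$, the modality is not overestimated. The first guarantee concerns the size of the fit and not its shape. The second needs $\lambda$ of order $\sqrt n$, which he finds far too large in practice. Together they leave a question. How many false extremes appear for the smaller values of $\lambda$ that one would use, and is this number itself resistant to outliers?

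The taut string was developed for least squares by Mammen and van de Geer (1997) and Davies and Kovac (2001), and for convex losses by Dümbgen and Kovac (2009). The bounds on modality in this line of work, including those of Bauer et al. (2017), rest on the signal lying in the tube. Recent results describe single fitted values, by a min-max formula for quantile losses (Ghoshal and Chatterjee, 2026) and by a limit law for least squares with $\lambda=c\sqrt n$ (Ghoshal et al., 2026).

Long narrow tubes have been studied for Brownian motion. Lifshits and Setterqvist (2015), Schertzer (2018) and Lifshits and Podchishchailov (2024) obtain limit theorems and explicit constants for integrals of functions of the slope. The number of extremes is not such an integral. The closest exact results we know are the mean $2(n-2)/3$ of the number of turning points (Bienaymé, 1874), which is the case $\lambda=0$, and the law of the distance from Brownian motion to its concave majorant (Balabdaoui and Pitman, 2011). The latter is a continuous counterpart of the waiting time in Section 2.4.

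## 2 Counting the extremes

### 2.1 Noise, signals and outliers

Unless stated otherwise, the $\varepsilon_i$ are independent with a common continuous distribution function $F$, and $F(0)=1/2$. We define three random variables, each the maximum of $k(y;\lambda)$ over a family of data sets.

- For $M_0(m)$, the vector $y$ differs from $\varepsilon$ in at most $m$ places.
- For $M_1(m)$, it differs from $f+\varepsilon$ in at most $m$ places, for some nondecreasing $f$.
- For $M_2(m)$, we have $\operatorname{sign}(y_i-f_i)\ne\operatorname{sign}(\varepsilon_i)$ in at most $m$ places, for some nondecreasing $f$.

The maxima are taken after the errors have been drawn. The signal is monotone, so every extreme counted is false. The third family retains only the signs of the noise, as does Kovac's definition of noise. Euler's constant is denoted by $\gamma$.

**Theorem 1** *Let the integers $\lambda$ and $m$ depend on $n\to\infty$. Consider the regimes*

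*(A) $\lambda\to\infty$, $n/\lambda^2\to\infty$ and $m\lambda/n\to0$;*

*(B) $m\lambda/n\to\infty$, $m/\lambda\to\infty$ and $m\le n/2$.*

*The expectations are asymptotically equivalent to the following expressions.*

| | (A) | (B) |
|---|---|---|
| $\mathbb EM_0(m)$ | $\dfrac{3+\pi^2}{36}\,\dfrac n{\lambda^2}$ | $\dfrac{2mn}{\lambda(n+2m)}$ |
| $\mathbb EM_1(m)$ | $\dfrac{\pi^2}{e^{2+2\gamma}}\,\dfrac n{\lambda^2}$ | $\dfrac{2mn}{\lambda(n+2m)}$ |
| $\mathbb EM_2(m)$ | $\dfrac n{\lambda^2}$ | $\dfrac{\min(4m,n)}{2\lambda}$ |

The first two constants in (A) are about $0.357$ and $0.421$. So even a nondecreasing signal tailored to the errors adds less than 18% to the count for pure noise.

In (B) with $m=o(n)$ there are about $2m/\lambda$ false extremes. Without noise, $m$ outliers in a monotone signal produce at most $2+m/\lambda$, by (13) below. Noise therefore doubles the effect of the outliers, however small its scale.

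No data set has $k(y;\lambda)>n/(2\lambda+1)$. This ceiling is first reached, asymptotically, at an outlier fraction of $1/2$ in the first two rows and of $1/4$ in the third.

The proof occupies the rest of the paper. Along the way, Theorems 2–5 give results for finite $n$ and $\lambda$.

### 2.2 Fits and chains

Put $h=2\lambda+1$. For an interval $I$ of at least $h$ indices, let $U(I)$ be the $\lceil(|I|+h)/2\rceil$-th largest observation in $I$, and $L(I)$ the $\lceil(|I|+h)/2\rceil$-th smallest.

To select a minimizer we widen the tube slightly from left to right. Fix $0<\eta<1/(2n)$ and put $\lambda_i=\lambda+i\eta$. Let $\operatorname{Sign}$ be the subdifferential of the absolute value. Given $\sigma,\tau\in\{-1,0,+1\}$, call a vector $g$ on $\{a+1,\dots,b\}$ a *$(\sigma,\tau)$-fit* if there are numbers $Z_a,\dots,Z_b$ with $Z_a=\sigma\lambda_a$, $Z_b=\tau\lambda_b$ and

$$Z_i-Z_{i-1}\in\operatorname{Sign}(g_i-y_i)\quad(a<i\le b),\qquad Z_i\in\lambda_i\operatorname{Sign}(g_{i+1}-g_i)\quad(a<i<b). \tag{3}$$

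These are the usual tube conditions (compare Dümbgen and Kovac, 2009). They say that zero is a subgradient at $g$ of

$$\sum_{a<i\le b}|y_i-g_i|+\sum_{a<i<b}\lambda_i|g_{i+1}-g_i|+Z_ag_{a+1}-Z_bg_b. \tag{4}$$

A *plateau* is a maximal interval on which $g$ is constant. Its *type* is the pair of directions of the jumps into and out of it, with $\sigma$ and $\tau$ used at the two ends of the block. By (3), fits can be cut at jumps and glued at jumps of the matching direction.

**Lemma 1**

1. *On $\{1,\dots,n\}$ there are a $(0,0)$-fit and a $(+,+)$-fit. A proper initial segment of length greater than $\lambda$ has a $(0,+)$-fit, and a proper final segment of length greater than $\lambda$ has a $(-,0)$-fit. These fits are unique, except that there may be several $(0,0)$-fits, all of them constant.*
2. *Every fit satisfies $\max_Ig\ge U(I)$ and $\min_Ig\le L(I)$ whenever $|I|\ge h$. A plateau $I$ of type $(+,-)$ has $|I|\ge h$ and value at most $U(I)$. One of type $(-,+)$ has $|I|\ge h$ and value at least $L(I)$.*
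3. *Every $(0,0)$-fit $\hat f$ on $\{1,\dots,n\}$ minimizes (2), and $k(\hat f)=k(y;\lambda)$.*

*Proof.* 1. In each case the linear interpolant of $Z_a$ and $Z_b$ is bounded by $\lambda_i$ in absolute value and has a slope $\theta\in(-1,1)$. Summation by parts bounds (4) below by $\sum(|y_i-g_i|-\theta g_i)$, so a minimizer exists.

Except for a constant $(0,0)$-fit, the increment of $Z$ over a plateau is not an integer, by the choice of $\eta$. Hence each plateau contains an index with $g_i=y_i$, and there are only finitely many such fits. Since the fits form a convex set, the uniqueness statement follows.

2. Any two of the $Z_i$ differ by less than $h$. If $g<U(I)$ on $I$, then at least $(|I|+h)/2$ increments of $Z$ in $I$ equal $-1$. The increments over $I$ then sum to at most $-h$, which is impossible.

Over a plateau of type $(+,-)$ and value $v$, the increment of $Z$ is less than $-2\lambda$. Therefore

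$$\#\{i\in I:y_i\ge v\}-\#\{i\in I:y_i<v\}>2\lambda, \tag{5}$$

which gives $|I|\ge h$ and $U(I)\ge v$. The other assertions are symmetric.

3. Rounding each $Z_i$ to $\lfloor Z_i+1/2\rfloor$ gives (3) with $\eta=0$. So $\hat f$ minimizes (2).

Suppose that $\hat f$ is not constant, and let $I$ be a local maximum with value $v$. If $I$ is interior, (5) holds. If $I$ is at an edge, (5) holds with $\lambda$ in place of $2\lambda$. A vector $g$ with $g<v$ on $I$ cannot minimize (2), because raising it slightly on $I$ lowers (2). Thus every minimizer reaches at least as high as $\hat f$ on each local maximum, and likewise at least as low on each local minimum. It therefore has at least as many extremes. ∎

A *chain* is a sequence of disjoint intervals of length at least $h$, ordered from left to right and labelled alternately high and low, such that $U(I)>L(J)$ whenever a high member $I$ and a low member $J$ are neighbours in the sequence. Let $c(y)$ be the greatest number of members of a chain. A chain of two members is a *fall* if the high one comes first, and a *rise* otherwise.

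**Lemma 2**

1. *We have $k(y;\lambda)\le c(y)\le k(y;\lambda)+2$ and $c(y)\le n/h$.*
2. *If $y$ is the concatenation of $y'$ and $y''$, then $-2\le c(y)-c(y')-c(y'')\le1$.*
3. *Any $s$ members of a chain can be removed, with at most $s$ others, so that a chain remains.*
4. *If $y$ and $y'$ differ in at most $m$ places, then for each integer $0\le j\le\lambda$,*

$$k(y';\lambda)\le k(y;\lambda-j)+2+\frac{2m}{j+1}. \tag{6}$$

*Proof.* 1. By Lemma 1 the interior extremes of $\hat f$ form a chain, and every chain yields a strictly alternating subsequence of $\hat f$ of the same length. The last bound holds because the members are disjoint.

2. At most one member of a chain straddles the junction, which gives the upper bound. For the lower bound, join two chains. If the members that meet have the same label, keep the one with larger $U$ (if high) or smaller $L$ (if low). If they have different labels and violate the required inequality, drop both. Their outer neighbours, if present, then satisfy it.

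3. Remove the members one at a time. When an inner member is removed, its neighbours have the same label, and we keep one of them as in part 2.

4. Take a longest chain for $y'$ and $\lambda$. At most $m/(j+1)$ members contain more than $j$ altered observations. Remove them by part 3. Replacing $\lambda$ by $\lambda-j$ shifts the ranks that define $U$ and $L$ by $j$, so what remains is a chain for $y$ and $\lambda-j$. ∎

We also need a simple fact from renewal theory.

**Lemma 3** *Consider a property of nonempty finite strings that persists when the string is extended on either side. For an i.i.d. sequence, let $T$ be the length of the shortest initial string with the property. Let $N_n$ be the largest number of disjoint intervals of $\{1,\dots,n\}$ with the property. Then*

$$n/\mathbb ET-1\le\mathbb EN_n\le n/\mathbb ET.$$

*Proof.* Choosing intervals greedily from the left is optimal. So $N_n$ is a renewal counting process and $\mathbb EN_n/n\to1/\mathbb ET$. The sequence $\mathbb EN_n$ is superadditive and $\mathbb EN_n+1$ is subadditive. Fekete's lemma gives both bounds. ∎

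### 2.3 Pure noise

The conditions (3) are preserved by increasing bijections of the real line. Hence $k(\varepsilon;\lambda)$ depends only on the ranks, and in this subsection we take the observations to be uniform on $(0,1)$. We count plateaus by type, much as permutations are counted by peaks, valleys, double rises and double falls (Carlitz and Scoville, 1974). Here each plateau carries a lattice path.

Let $0<p<1$ and $q=1-p$. Define $D_{-1}=0$, $D_0=1$ and $D_{j+1}=D_j-z^2pqD_{j-1}$. For $0\le i\le j<h$ put

$$G(i,j)=(zp)^{j-i}\frac{D_iD_{h-1-j}}{D_h},\qquad G(j,i)=(zq)^{j-i}\frac{D_iD_{h-1-j}}{D_h}.$$

By Cramer's rule for a tridiagonal matrix, $G$ is the generating function of paths in $\{0,\dots,h-1\}$ with given endpoints, where an upward step has weight $zp$ and a downward step has weight $zq$. Put

$$H_+(j)=\frac{G(j,h-1)}{G(h-1,h-1)},\qquad H_-(j)=\frac{G(j,0)}{G(0,0)},\qquad H_0(j)=G(j,\lambda),$$

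with value zero for $j\notin\{0,\dots,h-1\}$. Thus $H_+$ and $H_-$ count paths stopped on first reaching the top and the bottom respectively. For the four types $(0,+)$, $(+,+)$, $(+,-)$ and $(+,0)$ define

$$w_{\sigma\tau}(p)=z\sum_{j=0}^{h-1}G(\lambda+\sigma\lambda,j)\,\{H_\tau(j)+H_\tau(j+d_\tau)\}, \tag{7}$$

where $d_+=-1$ and $d_-=d_0=1$.

**Theorem 2** *Let $\Phi$ be the formal power series in $z$ determined by*

$$\Phi(p)=\int_p^1\{w_{+0}(v)+w_{++}(v)\Phi(v)+u\,w_{+-}(v)\Phi(1-v)\}\,dv. \tag{8}$$

*For all $n$, $\lambda$ and $r\ge1$, the probability $\mathbb P(k(\varepsilon;\lambda)=r)$ is the coefficient of $z^nu^r$ in $2\int_0^1w_{0+}(p)\Phi(p)\,dp$.*

Each $w_{\sigma\tau}$ is divisible by $z$, so (8) yields the coefficients recursively by integration of polynomials.

*Proof.* Consider a constant $(\sigma,\tau)$-fit of one of the four types on $\{a+1,\dots,b\}$, with $a\ge1$ if $\tau=0$. As in Lemma 1, its value is an observation $y_i=p$ of this block. Write

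$$Z_t=j_t-\lambda+\sigma a\eta\quad(a\le t<i),\qquad Z_t=j_t-\lambda+\tau b\eta\quad(i\le t\le b).$$

The $j_t$ are integers with $j_a=\lambda+\sigma\lambda$ and $j_b=\lambda+\tau\lambda$. For $t\ne i$ their increments are $\operatorname{sign}(p-y_t)$, equal to $+1$ with probability $p$.

The constraints $|Z_t|\le\lambda_t$ say precisely that $0\le j_t<h$ and, if $\tau\ne0$, that $j_t\ne j_b$ for $i\le t<b$. The remaining constraint $|Z_i-Z_{i-1}|\le1$ says that

$$j_i-j_{i-1}\in\{0,-\operatorname{sign}(\tau b-\sigma a)\}=\{0,d_\tau\}.$$

Sum over the paths before and after $i$. This shows that the coefficient of $z^{b-a}$ in $w_{\sigma\tau}(p)$ is the density at $p$ of the expected number of constant $(\sigma,\tau)$-fits on the block. Reversing both signs of the type replaces $p$ by $1-p$.

A nonconstant $\hat f$ is a succession of such blocks, and the only further condition is that consecutive values are ordered as the types prescribe. The blocks are independent. By uniqueness of $\hat f$, different decompositions are disjoint events.

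Let $\Phi(p)$ count the continuations after an upward jump from the value $p$, with $z$ marking observations and $u$ marking interior extremes. By symmetry, $\Phi(1-p)$ counts those after a downward jump. Splitting off the next plateau gives (8). The first plateau contributes $w_{0+}$, and the two directions of the first jump contribute the factor 2. ∎

The mean can be given more explicitly. Put

$$V_j(t)=\sum_{i=1}^{j-1}\sinh(it)\sinh((j-i)t)=\tfrac12\{j\cosh(jt)-\coth t\,\sinh(jt)\}$$

and

$$\rho_\lambda=\int_{-\infty}^\infty\tanh^2t\;\frac{V_h(t)\cosh(ht)+V_{h+1}(t)\cosh((h+1)t)}{\sinh^2(ht)\,\sinh^2((h+1)t)}\,dt. \tag{9}$$

**Theorem 3** *For all $n$ and $\lambda$,*

$$\rho_\lambda n-3\le\mathbb E\,k(\varepsilon;\lambda)\le\rho_\lambda n+2.$$

*As $\lambda\to\infty$, $\lambda^2\rho_\lambda\to(3+\pi^2)/36$.*

The first values are Bienaymé's $\rho_0=2/3$ and $\rho_1=4\pi-6-32\pi/(9\sqrt3)\approx0.117$.

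*Proof.* Let $1\le a<b<n$. The interval $\{a+1,\dots,b\}$ is a local maximum of $\hat f$ with value $p$ if and only if

- the constant $p$ is a $(+,-)$-fit on it,
- $\{1,\dots,a\}$ has a $(0,+)$-fit that ends below $p$, and
- $\{b+1,\dots,n\}$ has a $(-,0)$-fit that starts below $p$.

These conditions involve disjoint sets of observations. We find the limiting probabilities of the last two for fixed $p$. All generating functions are now evaluated at $z=1$, where $D_j=\sum_{i=0}^jp^iq^{j-i}$.

Let $g$ be the fit on the right and $S_j=\sum_{i=b+1}^j\operatorname{sign}(p-y_i)$. Let $\{b+1,\dots,e\}$ be the longest initial stretch on which $g$ stays on one side of $p$. If $g$ starts below $p$, then $S_j\ge Z_j-Z_b>-1$ for $j\le e$. If also $e<n$, then $Z_e=\lambda_e$, so $S_e\ge h$. If $g$ starts above $p$, then $S_j\le Z_j-Z_b<h$ for $j\le e$. If also $e<n$, then $Z_e=-\lambda_e$, so $S_e\le-1$.

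Hence, provided $S$ leaves $\{0,\dots,h-1\}$ by time $n$, the fit starts below $p$ exactly when $S$ leaves at the top. By the gambler's ruin formula, the probability tends to $p^h/D_h$ as $n-b\to\infty$.

On the left put $S_j=\sum_{i=j+1}^a\operatorname{sign}(p-y_i)$, and let $\{e+1,\dots,a\}$ be the longest final stretch on one side of $p$. If the fit ends below $p$, then $S_j\ge Z_a-Z_j>0$ for $e\le j<a$, and $S_e\ge h$ unless $e=0$. If it ends above $p$, then $S_j<h$ for these $j$, and $S_e\le\lambda_a-\lambda_e<1$ unless $e=0$. In the limit $a\to\infty$, the condition is therefore that the backward walk steps up and then reaches $h$ before $0$. This has probability $p^h/D_{h-1}$.

Now sum over $a$ and $b$ and divide by $n$. The function $w_{+-}$ is bounded on $[0,1]$, so dominated convergence applies. Counting minima by symmetry, we obtain

$$\lim_{n\to\infty}\frac{\mathbb E\,k(\varepsilon;\lambda)}n=2\int_0^1\frac{p^{2h}w_{+-}(p)}{D_{h-1}D_h}\,dp,$$

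where by (7)

$$w_{+-}(p)=\frac{q^{h-1}}{D_{h-1}D_h}\sum_{j=0}^{h-1}D_j(D_{h-1-j}+qD_{h-2-j}).$$

Substitute

$$p=\frac{e^t}{2\cosh t},\qquad dp=2pq\,dt,\qquad D_j=(pq)^{j/2}\,\frac{\sinh((j+1)t)}{\sinh t}. \tag{10}$$

This gives (9) with $e^{ht}$ and $e^{(h+1)t}$ in place of the hyperbolic cosines. The other factors are even in $t$, so the limit is $\rho_\lambda$.

By Lemma 2, $\mathbb Ec(\varepsilon)+1$ is subadditive in $n$ and $\mathbb Ec(\varepsilon)-2$ is superadditive. Hence $\rho_\lambda n-1\le\mathbb Ec(\varepsilon)\le\rho_\lambda n+2$, and the stated bounds follow.

For the limit in $\lambda$, note that $0\le V_j\le j\sinh^2(jt/2)$, which gives $V_j\cosh(jt)\le\frac j2\sinh^2(jt)$. So the integrand in (9) is at most $\frac32ht^2/\sinh^2(ht)$. Substituting $t=s/h$ and using dominated convergence,

$$h^2\rho_\lambda\to\int_{-\infty}^\infty\Big(\frac{s^2\cosh^2s}{\sinh^4s}-\frac{s\cosh s}{\sinh^3s}\Big)ds.$$

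The last integrand equals

$$\frac{s^2}{3\sinh^2s}+\frac d{ds}\Big(\frac{\coth s}6+\frac s{6\sinh^2s}-\frac{s^2\cosh s}{3\sinh^3s}\Big).$$

The first term integrates to $\pi^2/9$. The expression in parentheses is smooth at zero and tends to $\pm1/6$ at $\pm\infty$. Thus $h^2\rho_\lambda\to(\pi^2+3)/9$. ∎

### 2.4 Signals

A monotone signal can increase the number of extremes, because an upward step can cut one descent of the fit into two. The next theorem measures how far this can go. Define $\beta_\lambda$ by

$$\log\frac2{\beta_\lambda}=\int_0^\infty\Big\{(2\coth t-\tanh t)\big[(h+1)\coth((h+1)t)-h\coth(ht)\big]-1\Big\}dt. \tag{11}$$

For example, $\beta_0=2/e$.

**Theorem 4** *For all $n$ and $\lambda$,*

$$\beta_\lambda n-4\le\mathbb EM_1(0)\le\beta_\lambda n+2,$$

*and every fixed $f\in\mathbb R^n$ satisfies*

$$\mathbb E\,k(f+\varepsilon;\lambda)\le3k(f)+2+\beta_\lambda n.$$

*As $\lambda\to\infty$, $\lambda^2\beta_\lambda\to\pi^2e^{-2-2\gamma}$.*

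*Proof.* Let $N$ be the largest number of disjoint intervals that each contain a fall of $\varepsilon$. Let $T$ be the first time at which $\varepsilon_1,\dots,\varepsilon_T$ contains a fall.

*Reduction to $T$.* If $f$ is nondecreasing, every fall of $f+\varepsilon$ is a fall of $\varepsilon$. A chain of $r$ members contains at least $(r-2)/2$ successive falls. Hence $M_1(0)\le2N+2$.

Conversely, take $N$ disjoint intervals containing falls. Let $f$ be constant on each, with large upward steps between them. The falls then join into a chain of $2N$ members, so $M_1(0)\ge2N-2$. Lemma 3 gives the first assertion with $2/\mathbb ET$ in place of $\beta_\lambda$.

For a general fixed $f$, divide the indices into $k(f)+1$ intervals on which $f$ is monotone. At most $k(f)$ members of a chain straddle a division. In the $j$-th interval let $N_j$ count disjoint falls of $\varepsilon$ if $f$ is nondecreasing there, and disjoint rises otherwise. Then

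$$c(f+\varepsilon)\le k(f)+\sum_j(2N_j+2).$$

Rises and falls have the same law, since they depend only on ranks. Lemma 3 gives the second assertion, again with $2/\mathbb ET$.

*The mean of $T$.* We may take the observations to be uniform. They contain no fall if and only if their $(+,+)$-fit is nondecreasing. Indeed, by Lemma 1 a fall forces the fit to decrease somewhere. Conversely, a maximal run of downward jumps leads from a plateau of type $(+,-)$ to a lower one of type $(-,+)$, and these two form a fall.

A nondecreasing $(+,+)$-fit consists of plateaus of type $(+,+)$ with increasing values. As in the proof of Theorem 2,

$$\sum_{n\ge0}\mathbb P(T>n)z^n=\sum_{r\ge0}\int_{0<p_1<\dots<p_r<1}\prod_{i=1}^rw_{++}(p_i)\,dp_i=\exp\int_0^1w_{++}(p)\,dp. \tag{12}$$

This is an exponential formula of the kind known for convex minorants (Spitzer, 1956; Balabdaoui and Pitman, 2011). Let $z\uparrow1$. Then the left side tends to $\mathbb ET$, and

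$$w_{++}(p)=\frac1{D_{h-1}D_h}\sum_{j=0}^{h-1}(pq)^{h-1-j}(D_j^2+pD_jD_{j-1}).$$

Under the integral, the factor $p$ in the last term may be replaced by $1/2$, by symmetry. The substitution (10) gives

$$\log\mathbb ET=2\int_0^\infty\frac{\sum_{j=1}^h\{\sinh^2(jt)+\cosh t\,\sinh(jt)\sinh((j-1)t)\}}{\cosh t\,\sinh(ht)\sinh((h+1)t)}\,dt.$$

Summing geometric series, the numerator is

$$\frac{1+\cosh^2t}2\Big\{\frac{\sinh(ht)\cosh((h+1)t)}{\sinh t}-h\Big\}-\frac12\cosh t\,\sinh(ht)\sinh((h+1)t).$$

Now use

$$\frac{\sinh t}{\sinh(ht)\sinh((h+1)t)}=\coth(ht)-\coth((h+1)t),\qquad\frac{1+\cosh^2t}{\sinh t\cosh t}=2\coth t-\tanh t.$$

These identities turn the integral into (11). So $\beta_\lambda=2/\mathbb ET$.

*The limit.* Let $\psi(s)=(s\coth s)'$. It is $O(s)$ at zero and tends to 1 exponentially fast. The right side of (11) equals $\int_h^{h+1}\Lambda(x)\,dx$, where

$$\Lambda(x)=2\int_0^x\frac{\psi(s)}s\,ds+\int_0^\infty\Big\{\Big(2\coth t-\tanh t-\frac2t1_{\{t<1\}}\Big)\psi(xt)-1\Big\}dt.$$

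By dominated convergence the second integral tends to $-\log2$ as $x\to\infty$. For the first, integrate by parts and use $(s\coth s-1)/s^2=\sum_{j\ge1}2/(s^2+j^2\pi^2)$. This gives

$$\int_0^x\frac{\psi(s)}s\,ds=\coth x-\frac1x+\sum_{j\ge1}\frac1j\,\chi\Big(\frac{j\pi}x\Big),\qquad\chi(v)=\frac2\pi\arctan\frac1v.$$

Subtract $\sum_{j\le x/\pi}1/j$ from the series. What remains is a Riemann sum converging to $\int_0^\infty(\chi(v)-1_{\{v\le1\}})\,dv/v$. This integral vanishes, because $\chi(v)+\chi(1/v)=1$. Hence

$$\Lambda(x)=2\log(x/\pi)+2+2\gamma-\log2+o(1),$$

and $\mathbb ET\sim e^{2+2\gamma}h^2/(2\pi^2)$. ∎

### 2.5 Signs

The errors need not be identically distributed for a bound of order $n/\lambda^2$ to hold.

**Theorem 5** *Let $f$ be fixed. Suppose only that the signs of the $y_i-f_i$ are independent and equal to $\pm1$ with probability $1/2$ each. Then, for all $n$ and $\lambda$,*

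$$\mathbb E\,k(y;\lambda)\le k(f)+2+\frac{4n}{h(h+1)}.$$

*Moreover,*

$$\frac{4n}{h(h+5)}-4\le\mathbb EM_2(0)\le\frac{4n}{h(h+1)}+2.$$

For $\lambda=20$, the value Kovac uses for his balloon data, the expected excess over $k(f)$ under this assumption is at most $2+n/430$.

*Proof.* For arbitrary $y$ and $f$, call an interval *unbalanced* if $|\sum_{i\in I}\operatorname{sign}(y_i-f_i)|\ge h$. Let $N$ be the largest number of disjoint unbalanced intervals.

Remove the unbalanced members from a longest chain, losing at most $2N$ members in all. A remaining high member $I$ has $\max_If\ge U(I)$, since otherwise it would be unbalanced. Likewise a remaining low member $J$ has $\min_Jf\le L(J)$. So $f$ has a strictly alternating subsequence of length at least $c(y)-2N$. Therefore

$$k(y;\lambda)\le k(f)+2+2N. \tag{13}$$

An unbalanced interval first appears when the range of the walk of signs reaches $h$. Increasing the range from $r$ to $r+1$ takes $r+1$ steps on average, so the mean waiting time is $h(h+1)/2$. Lemma 3 gives both upper bounds.

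For the lower bound, divide the sequence into cycles of three parts. The first and last parts have $h$ observations each. The middle part runs until it contains an interval whose signs sum to $\pm h$. A cycle has mean length $h(h+5)/2$. By Wald's identity, the expected number of complete cycles is at least $2n/(h(h+5))-1$.

Give the errors absolute value 2 in the middle parts and 1 elsewhere. An interval with sum $h$ has $U=2$ and forms a fall with the last part of its cycle. An interval with sum $-h$ has $L=-2$ and forms a fall with the first part. Large upward steps between the cycles join these falls into a chain with two members per cycle. Lemma 2 completes the proof. ∎

### 2.6 Outliers

*Proof of Theorem 1 in regime (A).* For $m=0$ the assertions follow from Theorems 3, 4 and 5. Since $M_i(m)\ge M_i(0)$, only upper bounds are needed. Displaying the dependence on $\lambda$, inequality (6) gives

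$$M_i(m;\lambda)\le M_i(0;\lambda-j)+2+\frac{2m}{j+1},\qquad i=0,1,2. \tag{14}$$

Take $j=\lfloor\delta\lambda\rfloor$ with fixed $\delta\in(0,1)$. The last two terms are $o(n/\lambda^2)$. The mean of the first is asymptotic to $(1-\delta)^{-2}$ times the entry in the table. Let $\delta\to0$. ∎

In regime (B) the outliers can exploit fluctuations of the noise on any interval and at any level. We control these through

$$\Delta(I)=2\sup_v\big|\#\{i\in I:\varepsilon_i\le v\}-|I|F(v)\big|.$$

**Lemma 4** *For each $x_0>0$ there is a random variable $R\ge0$ with $\mathbb ER\le32n/x_0$ such that any disjoint intervals $I_1,\dots,I_r$ of $\{1,\dots,n\}$ satisfy $\sum_j\Delta(I_j)\le rx_0+R$.*

*Proof.* The sequence $\Delta_j=\Delta(\{1,\dots,j\})$ is a submartingale. The Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990) states that $\mathbb P(\Delta_j>x)\le2e^{-x^2/(2j)}$. Hence $\mathbb E\Delta_j^2\le4j$.

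Let $T_x$ be the first time at which an interval with $\Delta(I)\ge x$ has appeared. Then $\Delta_j\ge x/2$ for some $j\le T_x$. Doob's inequality gives $\mathbb P(T_x\le s)\le16s/x^2$, so $\mathbb ET_x\ge x^2/32$.

By Lemma 3, the largest number $N(x)$ of disjoint intervals with $\Delta(I)\ge x$ has mean at most $32n/x^2$. Take $R=\int_{x_0}^\infty N(x)\,dx$. ∎

*Proof of Theorem 1 in regime (B).* The assumptions imply $\lambda\to\infty$, so $h\sim2\lambda$. Fix $\delta\in(0,1/2)$ and take $R$ from Lemma 4 with $x_0=\delta h$. Then $\mathbb ER=o(m)$. Put $\varphi(x)=xn/(n+x)$. For the first two rows we must show that the means are asymptotic to $2\varphi(2m)/h$. Note that $\varphi(2m)\ge m$ and $M_0(m)\le M_1(m)$.

*Upper bound for $M_1(m)$.* Let $y$ and $f$ attain the maximum. As in Section 2.4, $k(y;\lambda)\le2N+2$, where $y-f$ has $N$ disjoint falls. We may assume $N\ge1$.

Consider one of these falls $(I,J)$, and let $m_I$ and $m_J$ be the numbers of outliers in its members. Choose $v$ strictly between $L(J)$ and $U(I)$, computed from $y-f$, and different from all the $\varepsilon_i$. The signs of $y_i-f_i-v$ sum to at least $h$ over $I$ and to at most $-h$ over $J$. Each outlier changes such a sum by at most 2. With $d=1-2F(v)$ it follows that

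$$2m_I+\Delta(I)\ge h-d|I|,\qquad2m_J+\Delta(J)\ge h+d|J|.$$

Multiply these inequalities by $|J|$ and $|I|$ respectively and add them. This eliminates the level $v$. Writing $\ell=\max(|I|,|J|)$, we obtain

$$2m_I+2m_J+\Delta(I)+\Delta(J)\ge\frac{h(|I|+|J|)}\ell\ge h+\frac{h^2}\ell.$$

The $N$ values of $\ell$ sum to at most $n-Nh$. Summing over the falls, and using Lemma 4 and the Cauchy–Schwarz inequality,

$$2m+2\delta Nh+R\ge Nh+\frac{N^2h^2}{n-Nh}=\varphi^{-1}(Nh).$$

The function $\varphi$ is increasing with Lipschitz constant 1. Hence $(1-2\delta)Nh\le\varphi(2m)+R$, and

$$\mathbb EM_1(m)\le2+\frac{2\{\varphi(2m)+\mathbb ER\}}{(1-2\delta)h}=\frac{1+o(1)}{1-2\delta}\cdot\frac{2\varphi(2m)}h.$$

*Lower bound for $M_0(m)$.* Put $d=2(1-\delta)m/n$ and choose $v$ with $F(v)=(1+d)/2$. Repeat the following cycle along an infinite sequence of errors.

1. Among the next $h$ observations, replace those below $v$ by values above $v$.
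2. Leave the subsequent observations unchanged until their signs $\operatorname{sign}(v-\varepsilon_i)$ sum to $h$.

The first part of a cycle has $U>v$ and the second has $L<v$. So $r$ cycles give a chain of $2r$ members. The length of the second part is a first passage time of a simple random walk with drift $d$. It has mean $h/d$ and variance $h(1-d^2)/d^3$. Take

$$r=\Big\lfloor\frac{(1-\delta)nd}{h(1+d)}\Big\rfloor\ge(1-\delta)^2\frac{\varphi(2m)}h-1.$$

The total length has mean at most $(1-\delta)n$ and variance at most $n/d^2$. This variance is $o(n^2)$, because $m^2/n=(m\lambda/n)(m/\lambda)\to\infty$. The number of replacements is binomial with mean $rh(1+d)/2\le(1-\delta)m$.

By Chebyshev's inequality, with probability tending to one the cycles fit into the sample and use at most $m$ outliers. On that event $M_0(m)\ge2r-2$. Letting $\delta\to0$ proves the first two rows.

*The third row.* Apply (13). Each of the $N$ unbalanced intervals satisfies $2m_I+\Delta(I)\ge h$, where $m_I$ now counts altered signs. Hence $(1-\delta)Nh\le2m+R$. Together with $k(y;\lambda)\le n/h$, this gives the upper bound.

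For the lower bound take $f=0$ and the first $2r$ blocks of length $h$, where

$$r=\Big\lfloor\frac{(1-\delta)\min(4m,n)}{2h}\Big\rfloor.$$

Put $y_i=2$ on the odd ones among these blocks, and $y_i=\operatorname{sign}(\varepsilon_i)$ elsewhere. The $2r$ blocks form a chain. The number of altered signs is binomial with mean $rh/2\le(1-\delta)m$, so it is at most $m$ with probability tending to one. Again let $\delta\to0$. ∎

Two constants are not determined here. Suppose $1\ll\lambda\ll\sqrt n$. If $m$ is of exact order $n/\lambda$, then (14) shows that all three means are of order $n/\lambda^2$, but we have not found the factor. And the lower bound in Theorem 4 uses a signal that depends on the errors. For the worst nondecreasing signal fixed in advance, we have shown only that the factor lies asymptotically between $(3+\pi^2)/36$ and $\pi^2e^{-2-2\gamma}$.
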